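\documentclass[reqno,11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[Quick simulation up to the tree uniqueness threshold]{Quick Simulation of Markov Random Fields on Graphs of Large Girth up to the Tree Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider any finite-state spin system with strictly positive pair interactions that has exponential weak spatial mixing on the $\Delta$-regular tree. We prove that on every $\Delta$-regular graph whose girth exceeds a constant, the system satisfies a uniform logarithmic Sobolev inequality and its Gibbs sampler mixes in $O(\log N)$ sweeps, where $N$ is the number of sites. Neither monotonicity, strong spatial mixing nor large degree is assumed. The result follows from one for inhomogeneous fields given by site marginals and pair laws. Under local conditions of the same kind, such data are matched exactly by a Markov random field with an equally quick sampler. The proof switches the covariances on gradually, and carries the field along by a Gibbs sampler with state-dependent clocks that updates each site a bounded number of times on average.
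\end{abstract}

\section{Introduction}

Markov random fields on graphs are used in statistical mechanics, image analysis, coding and network inference, and almost every use calls for samples. The standard tool is the Gibbs sampler, which redraws one site at a time given its neighbors. With $N$ sites chosen at random, it needs order $\log N$ sweeps just to visit them all. A basic question is when this many are enough.

Wu, Kouritzin and Newton \cite{WKN} avoid repeated sweeps by building a field in one pass from site marginals $\pi_v$ and neighbor covariances. Their pair laws can be written as $\pi_u\pi_v(1+h_{uv})$. They look for Markov fields that do not depend on the simulation order and that have the \textbf{marginality} property: the field built on a part of the graph is a marginal of the field built on the whole. On a tree, with connected orders and connected parts, all of this is achieved by
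\begin{equation}\label{field}
\Pi(x)=\frac1Z\prod_v\pi_v(x_v)\prod_{\{u,v\}}\bigl(1+h_{uv}(x_u,x_v)\bigr),
\end{equation}
where the second product is over pairs of neighbors. On a general graph, the order-invariant field that \cite{WKN} proposes for this purpose is the part of (\ref{field}) of first order in $h$. It need not be Markov, and it can force the covariances to vanish as the graph grows (Example \ref{ex1}). It is therefore natural to ask when (\ref{field}) itself can be simulated quickly on a graph with cycles.

On a regular graph, every spin system with positive pair interactions has the form (\ref{field}). So this includes the question whether uniqueness of the Gibbs measure on the regular tree implies quick mixing on graphs that look locally like that tree. For the Ising and hard-core models the answer is yes, with no assumption on cycles \cite{Weitz,MS,CLV}. For general systems, Sly \cite{Sly} showed that tree uniqueness need not pass to other graphs of the same degree. Chen, Liu, Mani and Moitra \cite{CLMM} obtained optimal mixing at large girth from \emph{strong} spatial mixing and influence decay on trees, which must survive the pinning of arbitrary sites. Recent work treats the ferromagnetic Potts model throughout uniqueness \cite{BGPZ}, systems of large degree under a spectral contraction condition \cite{CL}, and multi-spin systems near the threshold \cite{near}. On random regular graphs there are also edge-by-edge and annealing samplers \cite{BGGSVY,Eft,anneal}. On lattices, conditions weaker than strong mixing are treated in \cite{MOS,YK}. To our knowledge, optimal mixing of general systems at large girth under weak spatial mixing alone was open.

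In this paper we prove it (Corollary \ref{cor}). It is a case of Proposition \ref{main}, which allows inhomogeneous data and also matches the prescribed marginals and covariances exactly. The difficulty is that pinning sites can destroy weak mixing (Example \ref{ex2}), and that on an expander the boundary of a block is never negligible. We use the marginality property instead. Because of it, \emph{weakening an edge} of (\ref{field}) preserves weak mixing on the tree. We may thus replace $h$ by $th$ and let $t$ run from $0$ to $1$. We construct a local dynamics that follows this path up to a very weak interaction, and we carry a logarithmic Sobolev inequality along it.

Several ingredients come from elsewhere. The form (\ref{field}) is the reparametrization of \cite{WJW}. Guiding an annealing path by an auxiliary dynamics and correcting with a weight is the escorted simulation of \cite{VJ}. Transporting functional inequalities along a flow goes back to Bakry and \'Emery; see \cite{BBD}. Expanding a function on a tree from the root downwards is standard; see \cite{MSW}. The main new step is the construction of the dynamics, with bounds that do not depend on its range.

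Section \ref{s2} sets up notation and states the main result. Section \ref{s3} describes the algorithm behind the proof, and Section \ref{s4} gives applications. Section \ref{s5} establishes the properties of the algorithm. Section \ref{s6}, the Appendix, proves Lemma \ref{clocks} and Proposition \ref{main}.

\section{Notation and Background}\label{s2}

Let $S$ be a set of $N$ \textbf{sites} with a \textbf{neighborhood system} $\partial$, that is, a finite simple graph. Every site has at most $\Delta\ge3$ neighbors. The \textbf{girth} is the length of a shortest cycle. Each site takes a state in a set $\mathbf X$ of size $q$. We write $x^{v,a}$ for the configuration $x$ with its state at $v$ replaced by $a$.

\begin{defn}
A \textbf{prescription} $p$ consists of a positive probability mass function (pmf) $\pi_v$ for each site and, for each pair of neighbors, a positive pmf $\pi_{uv}$ with marginals $\pi_u$ and $\pi_v$. Put $h_{uv}(a,b)=\pi_{uv}(a,b)/(\pi_u(a)\pi_v(b))-1$, and let $\Pi^p$ be the Markov random field (\ref{field}).
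\end{defn}

Note that
\begin{equation}\label{zero}
\sum_b\pi_v(b)h_{uv}(a,b)=0\quad\text{for all }a.
\end{equation}
Hence $P_{uv}(a,b)=\pi_v(b)(1+h_{uv}(a,b))$ is a transition matrix. On a tree, $\Pi^p$ is the Markov chain with these transitions, started at any root. We call it the \textbf{tree chain}. Define
\[
(H_{uv}m)(a)=\sum_b\pi_v(b)h_{uv}(a,b)m(b).
\]
The norm $\lambda_{uv}$ of $H_{uv}:L^2(\pi_v)\to L^2(\pi_u)$ is the \textbf{maximal correlation} of $\pi_{uv}$.

\begin{defn}\label{adm}
Let the girth exceed $2\ell+1$. A prescription is \textbf{$(\epsilon,\theta,\ell,\delta)$-admissible} if, for all sites, neighbors and states:
\begin{itemize}
\item[(A)] $\pi_v\ge\epsilon$ and $1+h_{uv}\ge\epsilon$;
\item[(B)] $(\Delta-1)\lambda_{uv}\le\theta$;
\item[(C)] the tree chain on the ball of radius $\ell$ about $v$ satisfies
\[
\bigl|\PP(X_v=a\mid X_w=x_w\text{ for all $w$ at distance $\ell$ from }v)/\pi_v(a)-1\bigr|\le\delta .
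\]
\end{itemize}
\end{defn}

Condition (A) gives $q\le1/\epsilon$ and $1+h_{uv}\le1/\epsilon$. It also gives a lower bound, depending only on $\epsilon$ and $\Delta$, for all single-site conditional probabilities.

One step of the \textbf{Gibbs sampler} redraws a uniformly chosen site from its conditional law given the others. A \textbf{sweep} is $N$ steps. For a field $\nu$ and a function $F>0$, put $\Ent_\nu F=\nu(F\log F)-\nu(F)\log\nu(F)$ and
\[
\mathcal D_\nu(F)=\sum_{w,b}\sum_x\nu(x)\Bigl(\sqrt{F(x^{w,b})}-\sqrt{F(x)}\Bigr)^2 .
\]
We say that $\nu$ satisfies the \textbf{logarithmic Sobolev inequality} $\mathrm{LSI}(C)$ if $\Ent_\nu F\le C\mathcal D_\nu(F)$ for all $F>0$.

\begin{prop}\label{main}
Given $\Delta\ge3$ and $\epsilon,\theta\in(0,1)$, there is $\delta>0$ with the following property. For every $\ell\ge1$ there are constants $g$ and $C$ such that, whenever $(S,\partial)$ has girth at least $g$ and $p$ is $(\epsilon,\theta,\ell,\delta)$-admissible:
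\begin{enumerate}
\item $\Pi^p$ satisfies $\mathrm{LSI}(C)$. For $0<\zeta\le\frac12$, its Gibbs sampler is within $\zeta$ of $\Pi^p$ in total variation after $C\log(N/\zeta)$ sweeps, from any initial configuration.
\item There is a prescription $p'$ such that $\Pi^{p'}$ has exactly the site marginals $\pi_v$ and the pair marginals $\pi_{uv}$ of $p$, and the conclusions of (1) hold for $\Pi^{p'}$.
\end{enumerate}
\end{prop}

A \textbf{positive spin system} assigns to each graph the field proportional to
\[
\prod_v\chi(x_v)\prod_{\{u,v\}}\psi(x_u,x_v),
\]
where $\chi>0$, and $\psi>0$ is symmetric. It has \textbf{exponential weak spatial mixing} on the $\Delta$-regular tree if the following holds for some $C,c>0$. For every $j$, any two boundary conditions at distance $j$ from a site give laws at that site within $Ce^{-cj}$ in total variation.

\begin{cor}\label{cor}
Suppose that a positive spin system has exponential weak spatial mixing on the $\Delta$-regular tree. Then there are $g$ and $C$ such that, on every $\Delta$-regular graph of girth at least $g$, its field satisfies $\mathrm{LSI}(C)$ and its Gibbs sampler mixes to within $\zeta$ in $C\log(N/\zeta)$ sweeps.
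\end{cor}

\begin{examp}\label{ex1}
Take uniform marginals on $\{-1,1\}$, so that $h_{uv}=\rho_{uv}x_ux_v$, where $\rho_{uv}$ is the covariance. The field of \cite{WKN} is then $2^{-N}(1+\sum\rho_{uv}x_ux_v)$. If all the covariances equal $\rho$ and the graph is bipartite, this is nonnegative only when $|\rho|$ is at most the reciprocal of the number of edges. On a path with three sites, the two ends have conditional covariance $-\rho^2$ given the middle, so the field is not Markov.

In contrast, Proposition \ref{main} covers all $|\rho_{uv}|\le\theta/(\Delta-1)$. Here $\lambda_{uv}=|\rho_{uv}|$, and (C) holds for large $\ell$ because $|\operatorname{artanh}(\rho\tanh y)|\le|\rho y|$. The range for quick mixing cannot be enlarged. For $\rho>1/(\Delta-1)$ the sampler is exponentially slow on most $\Delta$-regular graphs \cite{GM}, and a positive fraction of those graphs have girth at least $g$ \cite{Bol}.
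\end{examp}

\begin{examp}\label{ex2}
Take the Ising model with $\tanh\beta=1/(\Delta-3)$ and external field $\beta$, where $\Delta$ is large. Its tree recursion is $y\mapsto\beta+f(y)$, with $f(y)=(\Delta-1)\operatorname{artanh}(\tanh\beta\tanh y)$. Since $\max_{y\ge0}(f(y)-y)=O(\Delta^{-3/2})<\beta$, there is a single fixed point. It is positive, and attracting by concavity. So Corollary \ref{cor} applies.

Now take a $(\Delta-1)$-regular subtree and pin the remaining neighbor of each of its sites to $-1$. This cancels the field, and uniqueness fails because $(\Delta-2)\tanh\beta>1$. Thus the hypothesis of the corollary is strictly weaker than strong spatial mixing.
\end{examp}

\begin{rem}
Positivity is used throughout, so hard constraints such as proper colorings are not covered. We make no attempt to optimize $g$ or $C$.
\end{rem}

\section{Algorithm for Switching On the Covariances}\label{s3}

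In this section the graph is $\Delta$-regular. For $0\le t\le1$, let $p_t$ be the prescription with the same site marginals and with $th$ in place of $h$. Put
\[
W_t(x)=\prod_v\pi_v(x_v)\prod_{\{u,v\}}\bigl(1+th_{uv}(x_u,x_v)\bigr).
\]
Let $\gamma_v^t(a|x)$ be the conditional pmf at $v$ under $W_t$, and write
\[
E_v^tf(x)=\sum_a\gamma^t_v(a|x)f(x^{v,a}),\qquad Q^t_v=I-E^t_v .
\]
For a function $f(t,x)$ and distinct sites $w,z$, define
\begin{align*}
[f]_w&=\sup|f(t,x^{w,b})-f(t,x)|,\\
[f]_{wz}&=\sup|f(t,(x^{w,b})^{z,b'})-f(t,x^{w,b})-f(t,x^{z,b'})+f(t,x)|.
\end{align*}
The suprema are over $t$, $x$, $b$ and $b'$.

\begin{lem}\label{clocks}
Given $\Delta,\epsilon,\theta$, there is $\delta>0$, and for each $\ell$ there is $K\ge1$, with the following property. For every $\eta>0$ there is $g$ such that, if the graph is $\Delta$-regular of girth at least $g$ and $p$ is $(\epsilon,\theta,\ell,\delta)$-admissible, then
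\begin{equation}\label{cont}
\partial_t\log W_t=-\sum_vQ^t_vr_v+V
\end{equation}
for some continuous functions $r_v(t,x)$ and $V(t,x)$. The \textbf{rates} $c_{v,a}=r_v\gamma^t_v(a|\cdot)$ lie in $[1/K,K]$, and for all $w$ and $a$,
\begin{gather}
\sum_v[c_{v,a}]_w\le K,\qquad\sum_v[c_{w,a}]_v\le K,\qquad\sum_v\sum_{z\ne w}[c_{v,a}]_{wz}\le K,\label{cb}\\
[V]_w+\sum_{z\ne w}[V]_{wz}\le\eta.\label{Vb}
\end{gather}
\end{lem}

The essential point is that $K$ does not depend on $\eta$. The proof is in Section \ref{s6}. The lemma leads to the following algorithm.
\begin{enumerate}
\item Draw the states at time $0$ independently, with pmfs $\pi_v$.
\item For $0\le t\le1$, let each site $v$ ring at rate $r_v(t,X_t)$. When it rings, redraw its state from $\gamma_v^t(\cdot|X_t)$.
\item Output $X_1$ with the weight $\exp\int_0^1V(t,X_t)\,dt$.
\end{enumerate}
Each site is redrawn at most $qK$ times on average. The generator in step (2) is
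\[
L_tf(x)=-\sum_vr_vQ_v^tf(x)=\sum_{v,a}c_{v,a}(t,x)\bigl(f(x^{v,a})-f(x)\bigr).
\]
Each $Q_v^t$ is self-adjoint with respect to $W_t$. So (\ref{cont}) gives, for every $f$,
\begin{equation}\label{FK}
\frac d{dt}\sum_xW_tf=\sum_xW_t\,(L_t+V)f .
\end{equation}
By the Feynman--Kac formula, the weighted output has mass function exactly $W_1=Z\Pi^p$.

The weight can be absorbed into the rates. Let
\[
\phi_t(x)=\EE\Bigl[\exp\int_t^1V(s,X_s)\,ds\Bigm|X_t=x\Bigr],\qquad\nu_t=W_t\phi_t/Z .
\]
Then $\partial_t\phi=-(L_t+V)\phi$ and $\phi_1=1$. Apply (\ref{FK}) to $\phi_tf$. It shows that $\nu_t$ is the law at time $t$ of the jump process started from $\nu_0$ with rates
\begin{equation}\label{doob}
\tilde c_{v,a}(t,x)=c_{v,a}(t,x)\,\phi_t(x^{v,a})/\phi_t(x).
\end{equation}
This process ends exactly in $\nu_1=\Pi^p$.

\section{Applications}\label{s4}

\subsection{Positive spin systems}\label{s41}
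We deduce Corollary \ref{cor} from Proposition \ref{main}. By Brouwer's theorem there are $y>0$ and $\kappa>0$ with $\sum_b\psi(a,b)\chi(b)y(b)^{\Delta-1}=\kappa y(a)$. Put $Z_0=\sum_a\chi(a)y(a)^\Delta$ and
\[
\pi(a)=\frac{\chi(a)y(a)^\Delta}{Z_0},\qquad1+h(a,b)=\frac{Z_0\,\psi(a,b)}{\kappa\, y(a)y(b)} .
\]
Then (\ref{zero}) holds, and on a $\Delta$-regular graph the spin system is $\Pi^p$. Condition (A) holds for some $\epsilon$. Let $\delta_j$ be the best constant in (C) at radius $j$ on the regular tree. Uniqueness of the Gibbs measure gives $\delta_j\to0$, and exponential weak mixing makes this decay exponential. It remains to check (B).

On vectors with $\pi$-mean zero, define
\[
\Phi(m)=\frac{(1+Hm)^{\Delta-1}}{\pi\bigl((1+Hm)^{\Delta-1}\bigr)}-1 .
\]
Weight the tree chain by $\prod_w(1+m(x_w))$, where $w$ runs over the $(\Delta-1)^j$ descendants of a site at distance $j$. The law of that site becomes $\pi\cdot(1+\Phi^j(m))$. This law is an average of the conditional laws in (C), so $|\Phi^j(m)|\le\delta_j$ for all small $m$.

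The derivative of $\Phi$ at $0$ is the self-adjoint map $(\Delta-1)H$. Suppose that its norm $\vartheta=(\Delta-1)\lambda$ is at least $1$. Split $m=m'+m''$ orthogonally, with $m'$ in the span of the eigenvectors for $\pm\vartheta$. Within a small ball about $0$, the map $\Phi$ sends the cone $|m''|\le|m'|$ into itself, and on this cone
\[
|\Phi(m)'|\ge\vartheta|m'|-C|m'|^2 .
\]
Take a nonzero orbit that starts in the cone close enough to $0$. It stays in the ball and tends to $0$, by the continuity of $\Phi$ and the bound $\delta_j$. The last display shows that it cannot decay exponentially, a contradiction. So $\vartheta<1$, and Proposition \ref{main} applies with $\ell$ large. \qed

The proof shows that it is enough to assume uniqueness on the tree together with $(\Delta-1)\lambda<1$. It also shows that uniqueness by itself forces $(\Delta-1)\lambda\le1$. Thus the only systems in the uniqueness region that are left out are the critical ones, where equality holds.

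\subsection{The antiferromagnetic Potts model}
Give each monochromatic edge the weight $B\in(0,1)$. Here $\pi$ is uniform, so the model equals $\Pi^p$ on every graph, regular or not. We have $\lambda=(1-B)/(B+q-1)$, and $(\Delta-1)\lambda<1$ exactly when $B>1-q/\Delta$. Tree uniqueness holds in this range for $q=3$ \cite{GGY}, for $q=4$ and $\Delta\ge5$ \cite{dBBR}, and for $q\ge5$ and $\Delta$ large in terms of $q$ \cite{BdBBR}. Condition (C) passes to subtrees by averaging. In all these cases, therefore, the Gibbs sampler mixes in $O(\log N)$ sweeps for every $B>1-q/\Delta$, on all graphs of maximum degree $\Delta$ and large enough constant girth.

\subsection{Random regular graphs}
Take a system as in Corollary \ref{cor}, on any $\Delta$-regular graph with $j$ cycles shorter than $g$. Delete one edge from each of these cycles and apply Proposition \ref{main} to what remains. Restoring the edges multiplies the field by a factor between $\epsilon^j$ and $\epsilon^{-j}$, before normalization. By the Holley--Stroock perturbation argument \cite{HS}, the original field satisfies $\mathrm{LSI}(C\epsilon^{-2j})$. In a uniformly random $\Delta$-regular graph, $j$ is bounded in probability \cite{Bol}. So the mixing time there is $O(\log N)$ sweeps in probability.

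\section{Algorithm Properties}\label{s5}

We first show that the correction $\phi$ is a very weak interaction. We then show that a jump process such as (\ref{doob}) transports a logarithmic Sobolev inequality. In this section, $C$ denotes constants that depend only on $K$ and $q$.

\begin{lem}\label{HJ}
There is $\eta>0$, depending only on $K$ and $q$, with the following property. If $0\le c_{v,a}\le K$ and (\ref{cb}) and (\ref{Vb}) hold, then $U=\log\phi$ satisfies
\[
\max_w[U]_w+\max_w\sum_{z\ne w}[U]_{wz}\le\tfrac12 .
\]
\end{lem}

\begin{proof}
Put $\tau=1-t$, $d_{v,a}(x)=U(x^{v,a})-U(x)$ and $\Theta_{v,a}=e^{d_{v,a}}-1$. Then $U=0$ at $\tau=0$, and
\begin{equation}\label{hj}
\partial_\tau U=\sum_{v,a}c_{v,a}\Theta_{v,a}+V .
\end{equation}
Let $Y_1(\tau)$ and $Y_{wz}(\tau)$ be $\max_w[U]_w$ and $[U]_{wz}$, with the supremum in time restricted to $[0,\tau]$. Put $Y=Y_1+\max_w\sum_{z\ne w}Y_{wz}$. We work while $Y\le1$, so that $|\Theta_{v,a}|\le2Y_1$.

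The sets of first and second differences are closed under a change of sign. So it suffices to bound the time derivative of a difference at a point where it is maximal.

Suppose that $U(x')-U(x)$ is maximal among pairs that differ only at $w$. For $v\ne w$, maximality gives $d_{v,a}(x')\le d_{v,a}(x)$. The corresponding term of (\ref{hj}) therefore contributes at most $2Y_1[c_{v,a}]_w$. Each term with $v=w$ contributes at most $4KY_1$. Hence
\[
Y_1(\tau)\le\int_0^\tau(CY+\eta).
\]

Next suppose that a second difference $\nabla^2U=U_{11}-U_{10}-U_{01}+U_{00}$ at the sites $w,z$ is maximal. The first index refers to the state at $w$, and the second to the state at $z$. Fix $v\notin\{w,z\}$ and drop the subscripts $v,a$. Then
\[
\nabla^2(c\Theta)=c_{11}\nabla^2\Theta+(c_{11}-c_{01})(\Theta_{01}-\Theta_{00})+(c_{11}-c_{10})(\Theta_{10}-\Theta_{00})+\Theta_{00}\nabla^2c .
\]
Maximality gives $d_{11}\le d_{10}+d_{01}-d_{00}$, and so
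\[
\nabla^2\Theta\le e^{d_{00}}\bigl(e^{d_{10}-d_{00}}-1\bigr)\bigl(e^{d_{01}-d_{00}}-1\bigr)\le CY_{wv}Y_{vz}.
\]
Thus this term contributes at most
\[
C\bigl(Y_{wv}Y_{vz}+[c_{v,a}]_wY_{vz}+[c_{v,a}]_zY_{vw}+[c_{v,a}]_{wz}Y_1\bigr).
\]
For $v=w$, bound the second difference by two first differences at $z$. This gives $C([c_{w,a}]_zY_1+Y_{wz})$. Likewise $v=z$ gives $C([c_{z,a}]_wY_1+Y_{wz})$. The term $V$ contributes at most $[V]_{wz}$.

All these bounds are nonnegative, so $Y_{wz}(\tau)$ is at most the time integral of their sum. Sum over $z$ and use (\ref{cb}), (\ref{Vb}) and $Y^2\le Y$. We obtain $Y(\tau)\le\int_0^\tau(CY+2\eta)$ as long as $Y\le1$. Gronwall's inequality gives $Y\le2\eta e^C$, and we take $\eta=e^{-C}/4$.
\end{proof}

\begin{prop}\label{transport}
Let $\nu_t$, $0\le t\le1$, be the laws of a single-site jump process with continuous rates $c_{v,a}(t,x)\in[1/K,K]$. For $v\ne w$ put $\kappa_{vw}=\max_a[c_{v,a}]_w$. Suppose that the row and column sums of $\kappa$ are at most $K$, and that $\nu_t(x)\le K\nu_t(x^{w,b})$ for all $t,x,w,b$. If $\nu_0$ satisfies $\mathrm{LSI}(K)$, then $\nu_1$ satisfies $\mathrm{LSI}(C)$.
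\end{prop}

\begin{proof}
Fix $F>0$. Put $f_t(x)=\EE[F(X_1)|X_t=x]$ and $\mathcal D_t=\mathcal D_{\nu_t}(f_t)$. If $L_t$ is the generator, then $\partial_tf_t=-L_tf_t$.

\emph{Step 1: $\mathcal D_t\le C\mathcal D_1$.} Write $G(x,y)=(\sqrt{f_t(x)}-\sqrt{f_t(y)})^2$. The function $(\sqrt\alpha-\sqrt\beta)^2$ is jointly convex. Hence $\partial_tG\ge-\hat LG$ for every generator $\hat L$ on pairs whose two marginals are $L_t$.

Fix $w$ and $b$, and put $y=x^{w,b}$. For $v\ne w$, let the two copies jump together at the smaller of their rates, and separately at the excess rates. At $w$, let them jump separately. Then the derivative of $\sum_x\nu_t(x)G(x,y)$ is at least the $\nu_t$-mean of
\[
\sum_{v,a}c_{v,a}(t,x)\bigl(G(x^{v,a},(x^{v,a})^{w,b})-G(x,y)\bigr)-\hat LG(x,y).
\]
The joint jumps cancel, and so do the jumps of the first copy at $w$. What remains is at least
\[
-\sum_{v\ne w,\,a}\kappa_{vw}\bigl(G(x^{v,a},y)+G(x,y^{v,a})\bigr)-K\sum_aG(x,x^{w,a}).
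\]
By the triangle inequality, the bracket is at most $4G(x,y)+2G(x,x^{v,a})+2G(y,y^{v,a})$. In the last of these terms use $\nu_t(x)\le K\nu_t(y)$. Summing over $w$ and $b$ gives $\mathcal D_t'\ge-C\mathcal D_t$, which proves the claim.

\emph{Step 2: $f_t(x')\le Cf_t(x)/\tau$ when $x$ and $x'$ differ at one site, where $\tau=1-t$.} Use Lebesgue measure for jump times and counting measure for states. A trajectory on $[t,1]$ then has density
\[
\prod_{\text{jumps}}c_{v,a}\cdot\exp\Bigl(-\int_t^1\sum_v\sum_{a\ne X_s(v)}c_{v,a}\,ds\Bigr).
\]
Let $n_v$ be the number of jumps of $v$. Fix the trajectories of all sites other than $w$. As a function of the trajectory of $w$, the density is a constant times a factor $\Gamma$ with
\[
e^{-A_w}K^{-n_w}\le\Gamma\le e^{A_w}K^{n_w},\qquad A_w=2qK+K\sum_{v\ne w}\kappa_{vw}n_v .
\]
The trajectories of $w$ from $a$ to $b$ with $j$ jumps have measure at most $(q\tau)^j/j!$. Let $\iota=1$ if $a\ne b$, and $\iota=0$ otherwise. Integrating over all trajectories from $a$ to $b$, we get for $\varrho\ge1$
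\begin{equation}\label{br}
\int\Gamma\ge K^{-1}e^{-A_w}\tau^\iota,\qquad\int\Gamma\varrho^{\,n_w}\le e^{A_w+qK\varrho}\tau^\iota .
\end{equation}

Now condition the process to start at $x'$ and end at $y$. By (\ref{br}) and Jensen's inequality,
\[
\EE n_w\,\log\varrho\le2\,\EE A_w+qK\varrho+\log K,\qquad\EE A_w\le2qK+K^2\max_v\EE n_v .
\]
These means are finite. Taking $\log\varrho=4K^2$ gives $\max_v\EE n_v\le C$, and hence $\EE A_w\le C$.

Let $x$ differ from $x'$ only at $w$, and let $P$ be the transition matrix from time $t$ to time $1$. Then $P(x,y)/P(x',y)$ is the mean, under the conditioned process, of a ratio of two integrals of $\Gamma$. The numerator is over trajectories from $x_w$ to $y_w$, and the denominator is over those from $x'_w$ to $y_w$. By (\ref{br}) with $\varrho=1$ and Jensen's inequality, this mean is at least
\[
\tau K^{-1}e^{-qK}e^{-2\EE A_w}\ge\tau/C .
\]
Multiply by $F(y)$ and sum over $y$ to obtain the claim.

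\emph{Step 3: the entropy.} Put $\Psi(\alpha,\beta)=\beta\log(\beta/\alpha)-\beta+\alpha$. The mean $\nu_t(f_t)$ is constant, and
\[
\frac d{dt}\Ent_{\nu_t}f_t=\sum_{x,v,a}\nu_t(x)c_{v,a}(t,x)\Psi\bigl(f_t(x),f_t(x^{v,a})\bigr).
\]
The ratio $(r\log r-r+1)/(\sqrt r-1)^2$ is continuous on $[0,\infty)$ and grows like $\log r$. Therefore
\[
\Psi(\alpha,\beta)\le C\bigl(1+\log^+(\beta/\alpha)\bigr)(\sqrt\beta-\sqrt\alpha)^2 .
\]
Step 2 and then Step 1 give
\[
\Ent_{\nu_1}F\le K\mathcal D_0+C\int_0^1\Bigl(1+\log\frac1{1-t}\Bigr)\mathcal D_t\,dt\le C\mathcal D_{\nu_1}(F).\qedhere
\]
\end{proof}

\section{The Appendix}\label{s6}

We begin with two lemmas on a finite tree $T$ of depth $D$. Its root $o$ has one child $o'$, and every other vertex of depth less than $D$ has $\Delta-1$ children. \emph{No constant below depends on $D$.}

For $v\ne o$, let $\bar v$ be its parent and let $T_v$ consist of $v$ and its descendants. The \textbf{height} of $v$ is $D$ minus its depth. For $j$ at most this height, let $\Lambda_v^j$ be the set of vertices of $T_v$ at distance $j$ from $v$. Under the tree chain, define the \textbf{messages} and \textbf{innovations}
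\[
m_v^j(a)=\frac{\PP(X_v=a\mid X_{\Lambda^j_v}=x_{\Lambda_v^j})}{\pi_v(a)}-1,\qquad\xi_{v,a}=\mathbf 1\{x_v=a\}-P_{\bar vv}(x_{\bar v},a).
\]

Let $\Omega$ be the compact set of prescriptions on $T$ that satisfy (A) and (B) and have $|m_v^\ell(a)|\le\delta$ wherever $m_v^\ell$ is defined. All functions below are continuous functions of a prescription in $\Omega$ and a configuration on $T$, and suprema are taken over both. A function is \textbf{carried} by $A\subset T$ if it depends on $x$ only through $x_A$. For $n\in\{2,3\}$ and $\sigma\ge1$, put
\[
\|f\|_{n,\sigma}=\inf\Bigl\{\sum_A(1+|A|/\sigma)^n\sup|f_A|\;:\;f=\sum_Af_A,\ f_A\text{ carried by }A\Bigr\},
\]
and write $\|f\|_n=\|f\|_{n,1}$.

The weights are submultiplicative, so each of these is a Banach algebra norm with $\|1\|=1$. Moreover $\sup|f|\le\|f\|_{n,\sigma}$ and $\|f\|_3\le\sigma^3\|f\|_{3,\sigma}$. For a vector $m_v^j$ we use the same definition, with $|\cdot|$ the norm of $L^2(\pi_v)$. By (A), this norm is comparable to the sum of the norms of the coordinates.

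\begin{lem}\label{BP}
There is $\delta>0$, depending only on $\Delta,\epsilon,\theta$, such that for $\sigma=(\Delta-1)^\ell$ and all $j\ge\ell$,
\[
\|m_v^j\|_{3,\sigma}\le8\delta\Bigl(\frac{1+\theta}2\Bigr)^{j-\ell}.
\]
\end{lem}

\begin{proof}
The case $j=\ell$ holds because $m_v^\ell$ is carried by $\sigma$ vertices. With products over the children $u$ of $v$, the Markov property gives
\[
1+m_v^{j+1}(a)=\frac{\prod_u\bigl(1+H_{vu}m_u^j(a)\bigr)}{\sum_b\pi_v(b)\prod_u\bigl(1+H_{vu}m_u^j(b)\bigr)} .
\]
Let $r=\max_u\|m_u^j\|_{3,\sigma}$. By (\ref{zero}), each $H_{vu}m_u^j$ has $\pi_v$-mean zero. So, in the Banach algebra, the denominator is $1+O(r^2)$ and the numerator is $1+\sum_uH_{vu}m_u^j(a)+O(r^2)$. By (B), the linear term has norm at most $\theta r$.

Inverting the denominator by a geometric series, we get
\[
\|m_v^{j+1}\|_{3,\sigma}\le\theta r+C_0r^2\qquad\text{for }r\le r_0 .
\]
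Here $C_0$ and $r_0$ depend only on $\Delta$ and $\epsilon$, and in particular not on $\sigma$. Choose $\delta$ with $8\delta\le r_0$ and $8C_0\delta\le(1-\theta)/2$, and use induction on $j$.
\end{proof}

Fix this $\delta$. For a vertex $z$ that is neither $o$ nor a leaf, let $E_z$ be the conditional expectation given the other vertices, and put $Q_z=I-E_z$.

\begin{lem}\label{flux}
There are $k$ and $K_0$, depending only on $\Delta,\epsilon,\theta,\ell$, with the following property. If $D>nk$, then for every state $a$,
\[
\xi_{o',a}=\sum_zQ_zJ_z+R,\qquad\sum_z\|J_z\|_2\le K_0,\qquad\|R\|_2\le9\cdot2^{-n},
\]
where $z$ runs over vertices that are neither $o$ nor leaves.
\end{lem}

\begin{proof}
We shall choose $k$ so that every $v\ne o$ of height at least $k$ satisfies
\begin{equation}\label{step}
\xi_{v,a}=\sum_{z\in B}Q_zJ+\sum_{w\in B\cup\Lambda_v^k}\sum_b\alpha_{w,b}\,\xi_{w,b},\qquad|B|\,\|J\|_2\le\frac{K_0}2,\qquad\sum_{w,b}\|\alpha_{w,b}\|_2\le\frac12 .
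\end{equation}
Here $B=\bigcup_{j<k}\Lambda_v^j$, and $\alpha_{w,b}$ does not depend on the states in $T_w$.

The lemma follows from (\ref{step}) by substituting it into itself, for $n$ rounds in all. At each round, the coefficient of $\xi_{w,b}$ is a sum of products of $\alpha$'s attached to $w$ or to ancestors of $w$. It therefore does not depend on the states in $T_w$, and it commutes with every $Q_z$ in the expansion of $\xi_{w,b}$. The total norm of the coefficients halves at each round, and $\|\xi_{w,b}\|_2\le9$. This gives both bounds.

To prove (\ref{step}), let $\bar\xi$ be the conditional expectation of $\xi_{v,a}$ given the states outside $B$. Put $M=|B|^{-1}\sum_{z\in B}E_z$. With the states outside $B$ fixed, all entries of $M^{|B|}$ are bounded below in terms of $\Delta$, $\epsilon$ and $k$. So the series
\[
J=|B|^{-1}\sum_{i\ge0}M^i(\xi_{v,a}-\bar\xi)
\]
converges uniformly, and $\sum_{z\in B}Q_zJ=\xi_{v,a}-\bar\xi$. The function $J$ is carried by $B$ and its neighbors. Hence $|B|\,\|J\|_2$ is bounded in terms of $\Delta$, $\epsilon$ and $k$, which determines $K_0$ once $k$ is chosen.

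It remains to expand $\bar\xi$. By Bayes' rule,
\[
\bar\xi=P_{\bar vv}(x_{\bar v},a)\Bigl(\frac{1+m_v^k(a)}{1+(H_{\bar vv}m_v^k)(x_{\bar v})}-1\Bigr).
\]
Lemma \ref{BP} shows that $\|\bar\xi\|_3\le\sigma^3\|\bar\xi\|_{3,\sigma}\to0$ as $k\to\infty$. Also $\EE[\bar\xi|X_{\bar v}]=\EE[\xi_{v,a}|X_{\bar v}]=0$.

Take a nearly optimal decomposition $\bar\xi=\sum_Af_A$. By freezing irrelevant states, we may assume that each $A\subset\{\bar v\}\cup\Lambda_v^k$. Then $\bar\xi=\sum_A(f_A-\EE[f_A|X_{\bar v}])$, and we treat one term $f=f_A$ at a time.

Let $T(A)$ be the union of the paths from $v$ to the points of $A\cap\Lambda_v^k$. List its vertices with parents before children. Let $\mathcal F_w$ be generated by the states at $\bar v$ and at the vertices listed before $w$. Put $f_{w,b}=\EE[f|\mathcal F_w,X_w=b]$, and fix a state $b_0$. Given $\mathcal F_w$, the state $X_w$ has law $P_{\bar ww}(x_{\bar w},\cdot)$. Since $\sum_b\xi_{w,b}=0$, the martingale expansion of $f$ reads
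\[
f-\EE[f|X_{\bar v}]=\sum_{w\in T(A)}\sum_b(f_{w,b}-f_{w,b_0})\,\xi_{w,b}.
\]
By the Markov property, $f_{w,b}$ involves only the nearest revealed ancestor of each point of $A$, where a revealed point counts as its own ancestor. So $f_{w,b}-f_{w,b_0}$ is carried by at most $|A|$ vertices, none of them in $T_w$.

Call a vertex of $T(A)$ a \emph{junction} if it lies in $A$ or has at least two children in $T(A)$. There are at most $2|A|$ junctions. Suppose that the first junction at or below $w$ is at distance $i$ from $w$. Given $\mathcal F_w$, the state $X_w$ affects $f$ only through the state of that junction. By (A), each transition matrix contracts total variation by the factor $1-\epsilon$. Thus $|f_{w,b}-f_{w,b_0}|\le2(1-\epsilon)^i\sup|f|$.

Each pair consisting of a junction and a distance $i$ arises from at most one $w$. Therefore
\[
\sum_{w,b}\|f_{w,b}-f_{w,b_0}\|_2\le\frac{4q}\epsilon\,|A|(1+|A|)^2\sup|f| .
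\]
Sum over $A$. This expands $\bar\xi$ as required, with total coefficient norm at most $(5q/\epsilon)\|\bar\xi\|_3$. Finally choose $k$ so that this is at most $\frac12$.
\end{proof}

\noindent\emph{Proof of Lemma \ref{clocks}.}
Take $D=nk+1$, with $n$ to be chosen, and let the girth exceed $2D+2\ell+1$. An \textbf{embedding} is an injective map $\varphi:T\to S$ that preserves adjacency.

We first check that every embedding pulls $p_t$ back to an element of $\Omega$. Conditions (A) and (B) are clear. The tree chain of $p_t$ can be generated as follows. Mark each edge independently with probability $1-t$. Use the transitions of $p$ on unmarked edges, and draw the child from its marginal across marked ones.

Given the marks and the states on $\Lambda_v^\ell$, the law of $X_v$ is its conditional law under $p$ given a subset of the sphere of radius $\ell$. This is an average of the laws in (C). Averaging over the marks gives $|m_v^\ell(a)|\le\delta$. This is where marginality is used.

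The function $G_{uv}=h_{uv}/(1+th_{uv})$ is bounded by $\epsilon^{-2}$, and $\partial_t\log W_t=\sum_{\{u,v\}}G_{uv}$. By (\ref{zero}), $G_{uv}(x_u,\cdot)$ has mean zero under the transition of $p_t$ from $u$ to $v$. So, for an embedding with $\varphi(o)=u$ and $\varphi(o')=v$,
\[
G_{uv}(x_u,x_v)=\sum_aG_{uv}(x_u,a)\,\xi_{o',a}.
\]
Insert Lemma \ref{flux}. The coefficients $G_{uv}(x_u,a)$ commute with all the $Q_z$ that occur. Each such $z$ has $\Delta$ neighbors in $T$, so $Q_z$ becomes $Q^t_{\varphi(z)}$.

Fix nearly optimal decompositions of the $J_z$ and of $R$, for each $a$, and multiply their pieces by these coefficients. Add $o$ to each carrier, and for a piece of $J_z$ also add $z$ and its neighbors. We obtain pieces with carriers $A_i\subset T$ and bounds $s_i$ on their absolute values. Neither depends on $\varphi$ or $t$, and
\[
\sum_{\text{pieces of the }J_z}|A_i|^2s_i\le K_1,\qquad\sum_{\text{pieces of }R}|A_i|^2s_i\le K_12^{-n},
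\]
where $K_1$ does not depend on $n$.

Let $M_0$ be the number of embeddings with a given image of $(o,o')$. Sum over all embeddings and divide by $2M_0$. This gives
\[
\partial_t\log W_t=\sum_vQ^t_v\mathcal J_v+V .
\]
Here $\mathcal J_v$ collects the pieces of the $J_z$ with $\varphi(z)=v$, and $V$ collects the pieces of $R$.

Fix $y\in T$ and $w\in S$. An embedding with $\varphi(y)=w$ can be built outwards from $y$. By regularity and the girth assumption, the number of choices does not depend on $w$. There are $N\Delta M_0$ embeddings in all, so this number is $\Delta M_0$. Hence, for either family of pieces and for every site $w$,
\begin{equation}\label{mt}
\frac1{2M_0}\sum_\varphi\ \sum_{i:\,w\in\varphi(A_i)}|A_i|s_i=\frac\Delta2\sum_i|A_i|^2s_i .
\end{equation}

In particular $|\mathcal J_v|\le\Delta K_1$. Put $r_v=1+\Delta K_1-\mathcal J_v$. Then (\ref{cont}) holds, and the rates are bounded above and below.

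Multiplying a piece of $\mathcal J_v$ by $\gamma^t_v(a|\cdot)$ changes neither its carrier nor its bound. The remaining term $(1+\Delta K_1)\gamma_v^t(a|\cdot)$ is carried by $\partial(v)$. A piece bounded by $s_i$ contributes at most $2s_i$ to $[\cdot]_w$ and at most $4s_i$ to $[\cdot]_{wz}$, and it contributes only when these sites lie in its carrier. Also, every piece of $\mathcal J_v$ has $v$ in its carrier. So (\ref{mt}) gives (\ref{cb}), with $K$ independent of $n$.

In the same way, the left side of (\ref{Vb}) is at most $2\Delta K_12^{-n}$. Choose $n$ to make this at most $\eta$. \qed

\medskip
\noindent\emph{Proof of Proposition \ref{main}.}
We first reduce (1) to regular graphs. Suppose that the sites lack $m\ge1$ half-edges in total. Take a finite $m$-regular bipartite graph of girth at least $g$ \cite{ES}, and color its edges properly with $m$ colors. Put a copy of $(S,\partial)$ at each of its vertices. Along each edge of color $i$, join the two copies of the $i$th missing half-edge.

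The result is $\Delta$-regular. Its girth is at least $g$, since a cycle that leaves a copy projects to a closed trail. Set $h=0$ on the new edges. The prescription stays admissible, and its field is a product of copies of $\Pi^p$. A logarithmic Sobolev inequality for the product gives one for each factor.

Now let the graph be regular. Take $\delta$ and $K$ from Lemma \ref{clocks}, then $\eta$ from Lemma \ref{HJ}, and then $g$ from Lemma \ref{clocks}.

We use the following theorem of Marton \cite[Theorem 2 and Lemma 1 of the arXiv version]{Mar}. Let $\nu$ be a positive field whose single-site conditional probabilities are at least $\alpha$. Suppose that changing the state at $z$ moves the conditional law at $w$ by at most $a_{zw}$ in total variation, and that $\|(a_{zw})\|_{2\to2}\le\frac12$. Then
\[
\Ent_\nu F\le\frac{16}\alpha\sum_w\nu\bigl(\Var_w\sqrt F\bigr),
\]
where $\Var_w$ is the conditional variance at $w$. In particular, $\nu$ satisfies $\mathrm{LSI}(8/\alpha)$.

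The field $\nu_0$ of Section \ref{s3} is proportional to $e^{U(0,x)}\prod_v\pi_v(x_v)$. By Lemma \ref{HJ}, we may take $\alpha=\epsilon/e$ and $a_{zw}=[U]_{wz}$ for $z\ne w$. This matrix is symmetric with row sums at most $\frac12$, so Marton's theorem applies to $\nu_0$.

The rates (\ref{doob}) are within a factor $e$ of the $c_{v,a}$, and for $v\ne w$ they satisfy
\[
[\tilde c_{v,a}]_w\le e[c_{v,a}]_w+eK[U]_{vw}.
\]
By (A) and Lemma \ref{HJ}, a change at one site changes $\nu_t$ by a bounded factor. Proposition \ref{transport} therefore applies, with a larger $K$. It shows that $\Pi^p=\nu_1$ satisfies $\mathrm{LSI}(C)$.

For the mixing time, return to the original graph and write $\nu=\Pi^p$. The conditional probabilities are bounded below, and $\Var_v\sqrt F\le\Ent_vF$. Hence $\Ent_\nu F\le C\sum_v\nu(\Ent_vF)$. Redrawing $v$ lowers the relative entropy of $F\nu$ by $\nu(\Ent_vF)$. By convexity, one step of the Gibbs sampler multiplies the relative entropy by at most $1-1/(CN)$. The initial relative entropy is $O(N)$, so Pinsker's inequality completes the proof of (1).

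For (2), decrease $\delta$ so that (1) and Lemma \ref{BP} also hold with the parameters $(\epsilon/2,(1+\theta)/2,2\delta)$. Let $\mathcal P$ be the set of prescriptions whose entries differ from those of $p$ by at most $r$. By uniform continuity, we can choose $r>0$, depending only on $\Delta,\epsilon,\theta,\ell$, so that $\mathcal P$ is compact and convex and its members are admissible with these parameters.

For $p'\in\mathcal P$, let $\mathcal M(p')$ be the collection of site and pair marginals of $\Pi^{p'}$. Work in the regular extension, and let its girth exceed $2j+2\ell+3$. Given the states at distance $j$ from an edge $\{u,v\}$, the law of $(X_u,X_v)$ is proportional to
\[
\pi'_{uv}(a,b)\bigl(1+m_u^j(a)\bigr)\bigl(1+m_v^j(b)\bigr),
\]
where the two messages come from the two sides of the edge. By Lemma \ref{BP}, they tend to zero uniformly as $j\to\infty$.

So, for large enough $g$, the entries of $\mathcal M(p')$ are within $r$ of those of $p'$. The continuous map $p'\mapsto p+p'-\mathcal M(p')$ then sends $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point $p'$. This point satisfies $\mathcal M(p')=p$, and (1) applies to it. \qed

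\end{document}
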